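\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}

\newcommand{\RB}{\mathbf{RB}}
\newcommand{\TW}{\mathbf{2W}}
\newcommand{\MRBA}{\mathsf{MRBA^k}}
\newcommand{\AM}{\mathsf{AM}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\omega}
\renewcommand{\phi}{\varphi}

\title{\textsc{A Two-Element Separation Argument for\\ Relativized Boolean Algebras}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note derives Piermont's representation and completeness theorems for
relativized Boolean algebras (RBAs) from one short lemma on filters. The
canonical homomorphism from an RBA to an algebra of pairs of sets is shown to be
injective exactly when negation has at most one fixed point. This proviso is
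absent from the original statement, and without it no embedding exists. The
completeness theorem needs no proviso: modal RBAs with a domain-preserving
operator validate the same formulas as serial awareness models. The argument
uses neither the local Boolean algebras of an RBA nor the projections between
them.

\bigskip
\noindent\emph{Key words: Relativized Boolean Algebras; Stone Representation;
Awareness Logics.}
\end{abstract}

\section{Introduction}

A statement may be true at some states, false at others, and undefined at the
rest. It can then be recorded as a pair of sets $A\subseteq B$, meaning that it
is defined on $B$ and true on $A$. Piermont \cite{P} introduced
\emph{relativized Boolean algebras} (RBAs) to describe the calculus of such
pairs, and tied his axioms to this picture by two results.\footnote{Statements
and numbering refer to the arXiv version of \cite{P} dated October 2021.} His
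Theorem~2 is a Stone-type embedding of RBAs into algebras of pairs. His
Theorem~4 equates validity in modal RBAs with validity in Kripke models of
awareness.

This note obtains both from a small change to the textbook proof of Stone's
theorem \cite{S}. That proof takes a filter maximal among those omitting a given
element $Z$. We take one maximal among those omitting \emph{both $Z$ and
$\neg1$}. Since $\neg1$ is the identity for the join, the set $\{Z,\neg1\}$ is
closed under joins, and this is all that the textbook argument requires.

\begin{ex}\label{ex:three}
Over a single state there are three pairs: true, false and undefined, written
$\mathsf t,\mathsf f,\mathsf n$. The meet orders them as
$\mathsf n<\mathsf f<\mathsf t$, with $1=\mathsf t$ and $\neg1=\mathsf f$. The
largest filter omitting $\mathsf n$ is $\{\mathsf t,\mathsf f\}$. It is prime,
but it cannot describe a state, since it contains an element together with its
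negation. Omitting $\neg1$ as well produces the right filter, $\{\mathsf t\}$.
\qed
\end{ex}

The embedding theorem is stated in \cite{P} for all RBAs. It needs a correction
in a degenerate case.

\begin{ex}\label{ex:four}
Adjoin to the algebra of Example~\ref{ex:three} a new element $0$, absorbing for
both meet and join, with $\neg0=0$. The result is an RBA (see the appendix) in
which negation fixes both $\mathsf n$ and $0$. In an algebra of pairs, negation
fixes only $(\emptyset,\emptyset)$. So this RBA embeds in no algebra of
pairs.\footnote{The proof in \cite{P} takes the filter generated by
$X\lor\neg X$ to contain no element of the form $Y\land\neg Y$. This fails when
$X=\neg X$.}
\qed
\end{ex}

Theorem~\ref{thm:embed} shows that a second fixed point is the only obstruction.
It therefore establishes Piermont's conclusion, for his map, in every case in
which that conclusion is true.

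\subsection{Modalities}

The same lemma shows that the canonical map carries a domain-preserving modal
operator to the Kripke operator of a serial relation, as in the theorem of
J\'onsson and Tarski \cite{JT}. Completeness for awareness models
(Theorem~\ref{thm:complete}) follows exactly as stated in \cite{P}, with no
restriction on fixed points.

\subsection{Projection}

The proof in \cite{P} first divides an RBA into local Boolean algebras and shows
that the projections between them are homomorphisms. It uses these projections
to extend a filter while holding fixed the set of local algebras that the filter
meets. It then separates two elements by cases, according to whether they lie in
the same local algebra. None of these steps is needed here. The definitions and
canonical constructions, however, are Piermont's.

A parallel theory exists under another name. With $\neg1$ in place of the
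constant $0$, an RBA is an \emph{involutive bisemilattice}. These algebras are
P\l onka sums \cite{Pl} of Boolean algebras, and their variety is generated by
the weak Kleene algebra of Example~\ref{ex:three} \cite{BGPP}. The
single-fixed-point condition is known from the study of the quasivariety
generated by that algebra (\cite{PPB}; see also \cite[\S1.3]{BVZ}), and we claim
no novelty for it. The P\l onka decomposition is again a system of local algebras
and projections. It also underlies the recent J\'onsson--Tarski theorems of
\cite{BVZ}, which concern algebras with an additional truth operator.

The closest precedent for our lemma is the prime filter theorem of Balbes
\cite[Lemma~3]{B}, who showed that the classical separation argument survives
without the absorption laws. Ledda \cite{L} uses it to represent involutive
bisemilattices by two families of sets linked by a bijection. As
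Example~\ref{ex:three} shows, prime filters need not be states; omitting the
second element is what repairs this. Finally, Misselbeck-Wessel and Petrakis
\cite{MP} give a constructive representation by pairs of sets for the related
swap algebras, taking separation as a hypothesis. No result from these works is
used below.

\section{Relativized Boolean Algebras}

\subsection{Axioms}

Let $\RB=\langle RB,\land,\lor,\neg,0,1\rangle$ have two binary operations, one
unary operation and two constants. Write $1_X=X\lor\neg X$ and
$0_X=X\land\neg X$, and let $X\le Y$ mean $X\land Y=X$. Then $\RB$ is an RBA if:
\begin{enumerate}[label=\textsc{rb\arabic*}.,leftmargin=2cm]
\item $\land$ and $\lor$ are associative and commutative, each distributes over
the other, and De Morgan's laws hold.
\item $X\land X=X\lor X=X\land1=\neg\neg X=X$.
\item $X\lor1=1_X$.
\item $X\land0=0$.
\item If $Y\le X$ then $\neg(X\land1_Y)=\neg X\land1_Y$.
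\end{enumerate}
We will use only \textsc{rb1}--\textsc{rb3}. The relation $\le$ is a partial
order with top $1$ and infimum $\land$. As in \cite{P}, a \emph{homomorphism}
preserves $\land,\lor,\neg$ and $1$; it need not preserve $0$. Put
\[ \bot=\neg1, \]
which in general differs from $0$.

\begin{lem}\label{lem:facts}
In every RBA:
\begin{enumerate}[label=(\roman*),leftmargin=2cm]
\item $X\lor\bot=X$ and $X\land\bot=X\land\neg X$.
\item $\lor$ is monotone in each argument.
\item $X\le1_X$, $\ 1_{\neg X}=1_X$, and $1_{X\land Y}=1_X\land1_Y$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Negate both sides of $\neg X\land1=\neg X$ and of
$\neg X\lor1=\neg X\lor X$.

(ii) If $X\le X'$ then $(X\lor Y)\land(X'\lor Y)=(X\land X')\lor Y=X\lor Y$.

(iii) We have $X=X\lor\bot\le X\lor1$, then $1_{\neg X}=\neg X\lor X$, and
finally $(X\land Y)\lor1=(X\lor1)\land(Y\lor1)$.
\end{proof}

\subsection{Filters}

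A \emph{filter} is an upward closed set that contains $1$ and is closed under
$\land$. Call a filter $u$ a \emph{point} if
\[ \text{whenever } 1_X\in u,\qquad \neg X\in u\iff X\notin u. \]
Taking $X=1$ shows that points omit $\bot$. Let $F^\RB$ be the set of points.
This is the set denoted $F^\RB$ in \cite{P}; the appendix compares the two
wordings.

\begin{lem}\label{lem:sep}
If a filter $G$ contains neither $Z$ nor $\bot$, then some point $u\supseteq G$
omits $Z$.
\end{lem}

\begin{proof}
The set $D=\{Z,\bot\}$ is closed under $\lor$, by idempotence and
Lemma~\ref{lem:facts}(i). By Zorn's lemma, choose $u\supseteq G$ maximal among
the filters disjoint from $D$. Since $X\land\neg X\le\bot$, the filter $u$ never
contains both $X$ and $\neg X$.

Suppose it contains $1_X$ but neither $X$ nor $\neg X$. By maximality, adjoining
either one generates a filter that meets $D$. So there are $U,U'\in u$ and
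$C,C'\in D$ with $U\land X\le C$ and $U'\land\neg X\le C'$. Replacing $U$ and
$U'$ by their meet, we may assume $U=U'$. Then
\[ U\land1_X=(U\land X)\lor(U\land\neg X)\le C\lor C'. \]
The left side is in $u$ and the right side is in $D$, a contradiction.
\end{proof}

\subsection{Concrete Relativized Boolean Algebras}

For a set $W$, the \emph{concrete} RBA $\TW$ consists of the pairs $(A,B)$ with
$A\subseteq B\subseteq W$. Its constants are $1=(W,W)$ and
$0=(\emptyset,\emptyset)$, and its operations are
\begin{align*}
\neg(A,B)&=(B\setminus A,\;B),\\
(A,B)\land(A',B')&=(A\cap A',\;B\cap B'),\\
(A,B)\lor(A',B')&=((A\cup A')\cap B\cap B',\;B\cap B').
\end{align*}
Thus $1_{(A,B)}=(B,B)$ and $0_{(A,B)}=(\emptyset,B)$, and the only fixed point
of $\neg$ is $(\emptyset,\emptyset)$.

\begin{thm}\label{thm:embed}
Let $\RB$ be an RBA, let $W=F^\RB$, and write $[X]=\{u\in W\mid X\in u\}$. Then
\[ h:X\mapsto([X],[1_X]) \]
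is a homomorphism $\RB\to\TW$, and $h(X)=h(Y)$ if and only if $X=Y$ or both $X$
and $Y$ are fixed by $\neg$.

In particular, if $\neg$ has at most one fixed point then $h$ is injective.
Otherwise $\RB$ embeds in no concrete RBA.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:facts}(iii), both $[X]$ and $[\neg X]$ lie in $[1_X]$. The
definitions of filter and point then give
\[ [1]=W,\qquad[X\land Y]=[X]\cap[Y],\qquad[\neg X]=[1_X]\setminus[X]. \]
Together with $1_1=1$ and the two identities in Lemma~\ref{lem:facts}(iii),
these say that $h$ preserves $1$, $\land$ and $\neg$. By De Morgan's laws it
preserves $\lor$.

Suppose $h(X)=h(Y)$ and $X\ne\neg X$. The elements $X$ and $\neg X$ are not both
below $\bot$, for then Lemma~\ref{lem:facts}(i) would make both equal to
$X\land\neg X$. Negating $X$ and $Y$ if necessary, assume $X\not\le\bot$. The
filter $\{U\mid U\ge X\}$ omits $\bot$, and every point containing it contains
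$Y$. By Lemma~\ref{lem:sep}, $X\le Y$. Hence $Y\not\le\bot$, and the same
reasoning gives $Y\le X$. So $X=Y$. By symmetry, distinct elements with the same
image are both fixed by $\neg$.

Conversely, any homomorphism into a concrete RBA sends all fixed points of
$\neg$ to $(\emptyset,\emptyset)$.
\end{proof}

\subsection{Modal RBAs}

Following \cite{P}, let $\MRBA$ be the class of pairs $(\RB,f)$ in which $\RB$
is an RBA and $f:RB\to RB$ satisfies
\[ f(1)=1,\qquad f(X\land Y)=f(X)\land f(Y),\qquad f(0_X)=0_X,\qquad
1_{f(X)}=1_X. \]
The last condition says that $f$ is \emph{domain-preserving}.

For a relation $R$ on a set $W$, write $R(\w)=\{\w'\mid\w R\w'\}$ and define
\[ f^R(A,B)=(\{\w\in B\mid R(\w)\subseteq A\},\;B). \]
If $R$ is \emph{serial}, meaning that no $R(\w)$ is empty, then
$(\TW,f^R)\in\MRBA$. Seriality gives the third condition, and the other three
hold for any $R$.

\section{Awareness Semantics}

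\subsection{Awareness Models}

Formulas over a set $\PP$ of variables are given by
\[ \phi::=p\mid1\mid\neg\phi\mid\phi\land\phi\mid A\phi\mid K\phi. \]
An \emph{awareness model} $M=(W,\ge,R,L,V)$ consists of a preordered set
$(W,\ge)$, a serial relation $R$ on $W$, and sets
$V(p)\subseteq L(p)\subseteq W$ for $p\in\PP$, with each $L(p)$ upward closed.

A formula $\phi$ is defined on the set $L(\phi)$ of worlds that lie in $L(p)$
for every variable $p$ of $\phi$. It is true on the set
$V(\phi)\subseteq L(\phi)$ given recursively by $V(1)=W$ and
\begin{align*}
V(\neg\phi)&=L(\phi)\setminus V(\phi),&
V(K\phi)&=\{\w\in L(\phi)\mid R(\w)\subseteq V(\phi)\},\\
V(\phi\land\psi)&=V(\phi)\cap V(\psi),&
V(A\phi)&=\{\w\in L(\phi)\mid R(\w)\subseteq L(\phi)\}.
\end{align*}
Write $\AM\models\phi$ if $V(\phi)=L(\phi)$ in every awareness model.

\subsection{Modal RBAs and Awareness}

For $(\RB,f)\in\MRBA$, an assignment $g:\PP\to RB$ extends uniquely to a map
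$g^+$ on formulas that preserves $1,\neg,\land$ and satisfies
\[ g^+(K\phi)=f(g^+(\phi)),\qquad g^+(A\phi)=f(1_{g^+(\phi)}). \]
Write $\MRBA\models\phi$ if, for every such algebra and assignment, $g^+(\phi)$
has the form $1_X$.

\begin{thm}\label{thm:complete}
For every formula $\phi$, $\ \MRBA\models\phi$ if and only if $\AM\models\phi$.
\end{thm}

We pass from models to algebras in Proposition~\ref{prop:power}, and back in
Proposition~\ref{prop:frame}.

\subsection{Powerset Algebras}

\begin{prop}\label{prop:power}
Let $M$ be an awareness model, and consider the assignment $g(p)=(V(p),L(p))$ in
$(\TW,f^R)$. Then $g^+(\phi)=(V(\phi),L(\phi))$ for every $\phi$.
\end{prop}

\begin{proof}
Induct on $\phi$. On pairs $(V(\phi),L(\phi))$, the clauses for
$1,\neg,\land,K,A$ are the definitions of $1,\neg,\land,f^R$ and
$X\mapsto f^R(1_X)$, respectively.
\end{proof}

If $\MRBA\models\phi$, then $(V(\phi),L(\phi))$ has the form $(B,B)$ in every
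model, so $\AM\models\phi$. This is one half of Theorem~\ref{thm:complete}.

\subsection{Frames of Points}

\begin{prop}\label{prop:frame}
Let $(\RB,f)\in\MRBA$, and for $u,v\in F^\RB$ let $uRv$ mean
$f^{-1}(u)\subseteq v$. Then $R$ is serial, and the map $h$ of
Theorem~\ref{thm:embed} satisfies $h(f(X))=f^R(h(X))$.
\end{prop}

\begin{proof}
Let $u$ be a point. Since $f$ preserves $1$ and $\land$, the set $f^{-1}(u)$ is
a filter. It omits $\bot=0_1$, because $f(\bot)=\bot\notin u$.
Lemma~\ref{lem:sep} with $Z=\bot$ shows that $R(u)\ne\emptyset$. The definition
of $R$ and the same lemma with $Z=X$ give the two directions of
\[ f(X)\in u\iff R(u)\subseteq[X]. \]
As $[f(X)]\subseteq[1_{f(X)}]=[1_X]$, it follows that $h(f(X))=f^R(h(X))$.
\end{proof}

For the other half of Theorem~\ref{thm:complete}, suppose $\AM\models\phi$. Fix
$(\RB,f)\in\MRBA$ and an assignment $g$, and put $X=g^+(\phi)$. Give $W=F^\RB$
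the relation $R$ above, set $(V(p),L(p))=h(g(p))$, and let $u\ge v$ mean that
$u$ contains every element of $v$ of the form $1_Y$. Each $L(p)=[1_{g(p)}]$ is
upward closed, so this is an awareness model.

By Theorem~\ref{thm:embed} and Proposition~\ref{prop:frame},
$(h\circ g)^+=h\circ g^+$. Proposition~\ref{prop:power} therefore gives
$(V(\phi),L(\phi))=h(X)$. Since $\phi$ is valid, $h(X)=1_{h(X)}=h(1_X)$. (If $W$
is empty, this equality holds trivially.) By Theorem~\ref{thm:embed}, either
$X=1_X$ or $X=\neg X$, and in the second case also $X=X\lor X=1_X$. Hence
$\MRBA\models\phi$. \qed

\appendix
\section{Routine Verifications}

\paragraph{The examples are RBAs.}
Regard $(A,B)\in\TW$ as true on $A$, false on $B\setminus A$, and undefined
elsewhere. The operations act pointwise. They are classical where all arguments
are defined, and undefined otherwise. So every Boolean identity in
$\land,\lor,\neg,1$ with the same variables on both sides holds in $\TW$. This
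covers \textsc{rb1}--\textsc{rb3} and the conclusion of \textsc{rb5}, while
\textsc{rb4} is immediate. The same identities survive the addition of the
absorbing element in Example~\ref{ex:four}: if any variable takes the new value,
so do both sides. There \textsc{rb4} holds by construction.

\paragraph{Points are the filters of \cite{P}.}
Piermont asks that $u\cap\pi_1(X)$ be an ultrafilter of
$\pi_1(X)=\{Y\mid1_Y=1_X\}$ whenever $1_X\in u$. By Lemma~\ref{lem:facts}(iii),
$\pi_1(X)$ is closed under $\neg$ and $\land$, hence under $\lor$. Each of its
elements satisfies $Y\lor\neg Y=1_X$ and $Y\land1_X=Y$. Negating these equations
gives $Y\land\neg Y=0_X$ and $Y\lor0_X=Y$ throughout $\pi_1(X)$. With
\textsc{rb1}, these are the axioms of a Boolean algebra. When $1_X\in u$, the
set $u\cap\pi_1(X)$ is a filter of this algebra, and it is an ultrafilter
exactly when $\neg Y\in u\iff Y\notin u$ for all $Y\in\pi_1(X)$. So the two
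definitions agree.

Note also that $X=\neg X$ exactly when $\pi_1(X)$ has one element. Thus $h$ is
injective whenever the local Boolean algebras are all nondegenerate.

\paragraph{RBAs are involutive bisemilattices.}
The only axiom of \cite{BGPP} not already visible in \textsc{rb1}, \textsc{rb2}
and Lemma~\ref{lem:facts}(i) is $X\land(\neg X\lor Y)=X\land Y$. By that lemma,
the left side equals $(X\land\bot)\lor(X\land Y)=X\land(\bot\lor Y)=X\land Y$.

\end{document}
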